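# The Exact Minimax Rate of Distributed Optimization under a Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an average of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$, each held by a worker that sends $R$ bits per dimension per iteration. Saha, Pilanci and Goldsmith gave an efficient single-worker algorithm whose linear rate approaches a known lower bound, and left the multi-worker rate open. We give an algorithm for any number of workers that, in large dimension, attains every rate above
$$\rho(R)=\sqrt{\theta^2+(1-\theta^2)4^{-R}},\qquad \theta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$
It uses $O(n^2)$ coding operations and a dimension-independent number of local gradient steps per iteration. For every $R$, the rate $\rho(R)$ is strictly better than their single-worker guarantee. Our main result is a matching converse for two workers, at every pair of budgets and against arbitrary randomized protocols. It holds in each sufficiently large fixed dimension, for all numbers of iterations. For one worker making one gradient call per iteration, we also attain the known lower bound exactly, in every dimension.

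## 1 Introduction

A parameter server seeks the minimizer $x^*$ of $\frac1m\sum_{i=1}^m f_i$, where only worker $i$ knows $f_i$. Each $f_i$ lies in the class $\mathcal F_{\mu,L,D}$ of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ whose minimizer has norm at most $D$. We assume $\kappa=L/\mu>1$ and write $\sigma=(L-\mu)/(L+\mu)$.

In each iteration of a **protocol**, the workers simultaneously send $\lfloor nR\rfloor$ bits each. The server forms an estimate $\hat x_t$ and may reply without restriction. Local computation, memory, and shared or private randomness are also unrestricted. The **minimax rate** is
$$C_{m,n}(R)=\inf_{\text{protocols}}\ \limsup_{T\to\infty}\ \sup_{f_1,\dots,f_m}\left(\frac{\mathbb E\|\hat x_T-x^*\|^2}{D^2}\right)^{1/(2T)}.\tag{1}$$
For one worker and a deterministic protocol, this is the performance measure of [1]. The dimension stays fixed while $T\to\infty$.

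Theorem 2 of [1] shows that the single-worker algorithm DGD-DEF has rate at most
$$\max\{\sigma,\;K_u2^{1-R/\lambda}\},\tag{2}$$
where $K_u,\lambda\ge1$ are parameters of a random frame. For quantized gradient descent methods, the lower bound is $\max\{\sigma,2^{-R}\}$ [2]. Both papers leave the multi-worker case open. We ask: *what is the best rate when no worker can compute the unquantized trajectory alone?*

We show that
$$\limsup_{n\to\infty}C_{m,n}(R)\le\rho(R)\quad\text{for all }m,\qquad\qquad \lim_{n\to\infty}C_{2,n}(R)=\rho(R).\tag{3}$$
Thus $\rho(R)$ is the best guarantee that holds regardless of the number of workers.

For two workers with unequal budgets $R_1,R_2>0$, the limit is $\rho(R_1,R_2)$, the square root of the largest eigenvalue of
$$P=\begin{pmatrix}4^{-R_1}&(1-4^{-R_1})\theta^2\\(1-4^{-R_2})\theta^2&4^{-R_2}\end{pmatrix}.\tag{4}$$
We write $(\lambda_1,\lambda_2)$ for the corresponding positive left eigenvector, normalized to sum to one. Note that $\rho(R,R)=\rho(R)$.

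### 1.1 Our Contributions

(i) In the single-worker model of [1], a change of quantizer improves (2) to exactly $\max\{\sigma,2^{-R}\}$, with deterministic linear-time coding (Thm. 1). This step is elementary.

(ii) We propose **DPR-QR**: **D**istributed **P**eaceman–**R**achford with **Q**uantized **R**esiduals. It attains the upper bound in (3) (Thm. 2).

(iii) We prove that no two-worker protocol does better, at any pair of budgets (Thm. 3). The required dimension does not depend on the accuracy or on $T$.

(iv) For every $m\ge2$, we deduce that the single-worker rate $\max\{\sigma,2^{-R}\}$ is unattainable in the sense of (1) when $R\le\log_2(1/\sigma)$ and $n$ is large.

### 1.2 Significance and Related Work

**Communication-Constrained Optimization.** The closest works are [1] and [2], compared with ours in Table 1. Better quantizers, such as [3, 4], improve the coding step but do not determine (1) for several workers. For multiple workers, He, Huang and Yuan [5] find the order of the iteration complexity of linear-span algorithms with unbiased compressors. Tight rates for particular error-feedback algorithms appear in [6]. These lower bounds do not cover arbitrary codes.

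| Scheme | Workers | Rate | Gradient calls per iteration | Coding cost |
|---|---|---|---|---|
| DQ-GD, Rogers' quantizer [2] | 1 | $\max\{\sigma,(1+o(1))2^{-R}\}$ | 1 | exponential |
| DGD-DEF [1] | 1 | $\max\{\sigma,K_u2^{1-R/\lambda}\}$ | 1 | $O(n^2)$ |
| **Thm. 1** | 1 | $\max\{\sigma,2^{-R}\}$ | 1 | $O(n)$ |
| **Thm. 2** | any | $\rho(R)+\epsilon$ | $O(\sqrt\kappa\log\frac2\epsilon)$ | $O(n^2)$ |

*Table 1: Comparison of convergence guarantees.*

**Lower Bounds.** The unrestricted bit bounds of Tsitsiklis and Luo [7] and Alistarh and Korhonen [8] do not grow with $\kappa$. Arjevani and Shamir [9] prove $\Omega(\sqrt\kappa\log(1/\epsilon))$ round bounds under a span assumption, and ask whether it can be removed. The bounds of [10] count matrix–vector products. Thm. 3 restricts only communication, and gives the exact rate.

**Origins of the Techniques.** DPR-QR combines known ingredients: Peaceman–Rachford splitting [11, 12], compression of its residuals [13], and the analysis of randomized fixed-point iterations [14]. Coordinatewise range tracking and entropy-power recursions come from data-rate theorems in control [15]. The converse also adapts correlation rounding [16], loop equations from random matrix theory [17], Wasserstein continuity of entropy [18], and the cheat-sheet idea of hiding data in a large table [19].

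## 2 Reflected Proximal Maps

Let $a=\sqrt{L\mu}$.

**Definition 1 (Reflected proximal map).** Put $x_i(z)=\arg\min_x\{f_i(x)+\frac a2\|x-z\|^2\}$ and $\phi_i(z)=2x_i(z)-z$.

**Lemma 1 (Contraction [11]).** *The map $\phi_i$ is $\theta$-Lipschitz. In particular, $x_i$ is $1$-Lipschitz.*

Our hard instances are built from quadratics for which this bound is tight in every direction.

**Definition 2 (Random quadratic pair).** Let $n$ be even, let $J$ be a diagonal sign matrix of trace zero, and fix $b$ with $\|b\|=\mu$. For independent Haar matrices $O_1,O_2\in SO(n)$, set
$$\Phi_i=\theta\,O_iJO_i^\top,\qquad H_i=a(I-\Phi_i)(I+\Phi_i)^{-1},\qquad F_i(x)=\tfrac12x^\top H_ix-\tfrac12b^\top x.$$

The eigenvalues of $H_i$ are $\mu$ and $L$. The minimizers of $F_1$, $F_2$ and $F_1+F_2$ have norm at most $1/2$. For two workers we write $j=3-i$. With $x^*=(H_1+H_2)^{-1}b$, the vectors $w_i^*=(aI-H_i)x^*$ and $z_i^*=(aI+H_i)x^*$ satisfy
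$$w_i^*=\Phi_iz_i^*,\qquad z_i^*=b+w_j^*.\tag{5}$$

## 3 Source Coding and Its Limits

### 3.1 Quantization Strategy

We rotate the input at random, quantize short blocks with a Gaussian source code, and rescale. The construction is standard; compare [3, 4].

**Lemma 2 (Quantizer).** *Let $0<p<1-4^{-R}$. There is $R'<R$ such that, for all large $n$, a shared-randomness quantizer $\mathsf Q$ using at most $nR'$ bits and $O(n^2)$ operations satisfies*
$$\mathbb E\,\mathsf Q(y)=py,\qquad \mathbb E\|\mathsf Q(y)\|^2\le p\qquad\text{for every unit vector }y.$$

The proof is in App. A.

### 3.2 Limits of Interactive Source Coding

The next lemma says that no interactive code locates the minimizer of a random quadratic pair faster than $\rho(R_1,R_2)$. This remains true if the guessing is done by the workers, who know their own inputs and may make exponentially many guesses.

**Lemma 3 (List converse).** *Fix $0<\rho_1<\rho(R_1,R_2)$ and $\ell>0$. There is $p_0>0$ such that the following holds for every sufficiently large $T$ and every even $n\ge n_0(T)$. Run any randomized protocol for $T$ iterations on the random quadratic pair. Let $\mathcal L_i$ be a list of at most $e^{\ell n}$ points, determined by $\Phi_i$ and the transcript. Then*
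$$\Pr\left[\operatorname{dist}(x^*,\mathcal L_1\cup\mathcal L_2)>\rho_1^T\right]\ge p_0.$$

The proof is in App. D. It tracks the entropy power of $\Phi_i$ applied to a public estimate of $z_i^*$. Worker $i$'s message can shrink this quantity by the factor $4^{-R_i}$. The other worker's message moves the estimate in a new direction, which restores some of it.

## 4 Proposed Optimization Algorithms

### 4.1 A Single Worker

We keep the error-feedback recursion of [1, 2]. With $\alpha=2/(L+\mu)$ and $\hat x_0=e_{-1}=0$, it reads
$$z_t=\hat x_t+\alpha e_{t-1},\quad u_t=\nabla f(z_t)-e_{t-1},\quad e_t=q_t-u_t,\quad \hat x_{t+1}=\hat x_t-\alpha q_t.$$
Assume $nR$ is an integer; otherwise replace $R$ by $\lfloor nR\rfloor/n$. Deal the bits to the coordinates cyclically, continuing the cycle across iterations, and let $k_{t,l}$ be the number that coordinate $l$ receives at time $t$. Obtain $q_{t,l}$ from $u_{t,l}$ by $k_{t,l}$-bit uniform quantization on $[-s_{t,l},s_{t,l}]$, where
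$$s_{0,l}=LD,\qquad s_{t+1,l}=L\sigma^{t+1}D+2^{-k_{t,l}}s_{t,l}.$$

**Theorem 1 (Single-worker guarantee).** *For all $n$, $T$ and $f\in\mathcal F_{\mu,L,D}$,*
$$\|\hat x_T-x^*\|\le(1+4T\sqrt n)\max\{\sigma,2^{-R}\}^TD.$$

The proof is in App. B. The prefactor is larger than in [1], but it is paid only once and so does not affect the rate.

### 4.2 Any Number of Workers

The server and worker $i$ both store a vector $w_i$ and a scale $s_i$. The integer $K$ sets the precision, and the quantizers use independent randomness across workers and iterations.

> **Algorithm 1: DPR-QR**
>
> **Initialize:** $w_i=z_i=0$ and $s_i=2D$. In each iteration:
>
> **Worker $i$:**
> 1. Compute the residual $u_i=\phi_i(z_i)-w_i$ to within $s_i/K$.
> 2. Round its length down to a multiple of $s_i/K$, obtaining $\tilde u_i$.
> 3. Send $q_i=\|\tilde u_i\|\,\mathsf Q(\tilde u_i/\|\tilde u_i\|)$, with $q_i=0$ if $\tilde u_i=0$.
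>
> **Server** (mirrored by the workers, who receive $\hat x$):
>
> 4. Set $w_i\leftarrow w_i+q_i$, then $\hat x\leftarrow\frac1m\sum_iw_i$, then $z_i\leftarrow2\hat x-w_i$.
> 5. Set $s_i\leftarrow\|\tilde u_i\|+2s_i/K+\|q_i\|+\|z_i-z_i^{\rm old}\|$.

**Theorem 2 (DPR-QR convergence guarantee).** *Let $R>0$, $0<\epsilon<1$ and $n\ge n_0(R,\epsilon)$. With suitable $p$ and $K$, DPR-QR always respects the budget and uses $O(\sqrt\kappa\log(2/\epsilon))$ gradient calls per worker per iteration. For all $m$, $T$ and $f_i\in\mathcal F_{\mu,L,D}$,*
$$\left(\mathbb E\|\hat x_T-x^*\|^2\right)^{1/2}\le4\sqrt\kappa\,(\rho(R)+\epsilon)^TD.$$
*For two workers with budgets $R_1,R_2$, the same holds with $\rho(R_1,R_2)$ and with constants depending also on $\kappa,R_1,R_2$.*

The proof is in App. C. To compare with (2), let $M=\max\{\sigma,2^{1-R}\}$, which is at most (2). Since $\sigma=2\theta/(1+\theta^2)$,
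$$\rho(R)^2\le\tfrac14M^2\left[(1+\theta^2)^2+1-\theta^2\right]<M^2.$$
Moreover $\rho(R)<1$ for every $R>0$, whereas (2) is below one only if $R>1$. The rate can fall below $\sigma$ because DPR-QR lies outside the quantized gradient descent class.

### 4.3 A Matching Lower Bound

**Theorem 3 (Converse in fixed dimension).** *Let $R_1,R_2>0$ and $0<\rho_0<\rho(R_1,R_2)$. There are $n_0$ and $c>0$ with the following property. For every $n\ge n_0$, every $T$ and every randomized two-worker protocol, some $f_1,f_2\in\mathcal F_{\mu,L,D}$ satisfy*
$$\mathbb E\|\hat x_T-x^*\|^2\ge c\,\rho_0^{2T}D^2.$$

Thms. 2 and 3 give (3) and its version for unequal budgets.

Lemma 3 alone does not imply Thm. 3, because in fixed dimension the workers can eventually describe their Hessians. In App. E we therefore insert independent smaller instances near exponentially many points, recursively. The list form of Lemma 3 shows that the workers cannot tell in advance which smaller instance will matter.

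**Corollary 1 (More workers).** *For $m\ge2$, $\liminf_nC_{m,n}(R)$ is at least the value of $\rho(R)$ at condition number $1+2(\kappa-1)/m$. In particular, it exceeds $2^{-R}$.*

*Proof.* Take a two-worker instance $g_1,g_2$ with parameters $\tilde\mu=m\mu/2$, $\tilde L=L+(m-2)\mu/2$ and $\tilde D=\mu D/\tilde L$. Give workers 1 and 2 the functions $g_i-\frac{(m-2)\mu}4\|x\|^2$, and give every other worker $\frac\mu2\|x\|^2$. These functions lie in $\mathcal F_{\mu,L,D}$ and sum to $g_1+g_2$. The server can simulate the extra workers, so Thm. 3 applies. ∎

## 5 Conclusions

For two workers, the minimax rate (1) tends to $\rho(R_1,R_2)$ as the dimension grows, and an efficient algorithm approaches it. The rate $\rho(R)$ is achievable with any number of workers. The exact rate for each $m\ge3$ remains open, as does the exact multi-worker rate with one gradient call per iteration. Our converse concerns mean-square error, and we have not made $n_0$ explicit.

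# Appendices

## A Proof of Lemma 2: The Quantizer

Choose $R'<R$ with $4^{-R'}<1-p$. By the Gaussian rate–distortion theorem [22], there is a fixed $d$ and a $\lfloor dR'\rfloor$-bit codebook for $\mathcal N(0,I_d)$ with mean-square error below $1-p$ per coordinate.

Draw a shared Haar matrix $O\in O(n)$, represented by Householder reflections so that it can be generated and applied in $O(n^2)$ operations. Round each block of $d$ coordinates of $\sqrt n\,Oy$ to its nearest codeword, and set leftover coordinates to zero. Multiply by $O^\top/\sqrt n$ to obtain $\hat y$.

The vector $\sqrt n\,Oy$ can be coupled to a standard Gaussian vector at mean-square distance $O(1)$. Distance to a codebook is 1-Lipschitz, so $\mathbb E\|\hat y-y\|^2\le1-p$ for large $n$.

By invariance, $\mathbb E\hat y=c_1y$ and $\mathbb E\|\hat y\|^2=c_2$, with constants independent of $y$. Hence $c_1^2/c_2\ge2c_1-c_2\ge p$. Take $\mathsf Q(y)=(p/c_1)\hat y$. ∎

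## B Proof of Thm. 1: Single-Worker Rate

The recursion gives $z_{t+1}=z_t-\alpha\nabla f(z_t)$. The standard bound for gradient descent yields $\|z_t-x^*\|\le\sigma^tD$, and so $\|\nabla f(z_t)\|\le L\sigma^tD$.

By induction, $|u_{t,l}|\le s_{t,l}$ and $|e_{t,l}|\le2^{-k_{t,l}}s_{t,l}$. Each coordinate receives more than $hR-1$ bits in any $h$ consecutive iterations. Therefore
$$|e_{T-1,l}|\le\sum_{t<T}L\sigma^tD\,2^{1-R(T-t)}\le2TLD\max\{\sigma,2^{-R}\}^T.$$
Now use $\hat x_T=z_T-\alpha e_{T-1}$ and $\alpha L\le2$. ∎

## C Proof of Thm. 2: Convergence Rate of DPR-QR

**Budget and computation.** Initially $\|u_i\|=2\|x_i(0)\|\le2D$. Since $\|\tilde u_i-u_i\|\le2s_i/K$, Lemma 1 and step 5 preserve $\|u_i\|\le s_i$. The rounded length therefore takes at most $K+2$ values, and the message fits the budget for large $n$.

Step 1 requires $x_i(z_i)$ to within $s_i/(2K)$. By step 5, the previous approximation is within $s_i$ of it; in the first iteration, use the origin. The local problem has condition number $(L+a)/(\mu+a)=\sqrt\kappa$, so $O(\sqrt\kappa\log K)$ gradient steps suffice.

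**Contraction.** In this appendix let $w_i^*=x^*-\nabla f_i(x^*)/a$ and $z_i^*=2x^*-w_i^*$. Then $\phi_i(z_i^*)=w_i^*$, and the $w_i^*$ average to $x^*$. Use Lemma 2 with $p_i=1-4^{-R_i}-\epsilon'$. Given the past,
$$\mathbb E\|w_i+q_i-w_i^*\|^2\le(1-p_i)\|w_i-w_i^*\|^2+p_i\|w_i+\tilde u_i-w_i^*\|^2.\tag{6}$$
The last norm is at most $\theta\|z_i-z_i^*\|+2s_i/K$.

Define $|y|^2=\mathbb E\sum_i\lambda_i\|y_i\|^2$. For equal budgets take $\lambda_i=1/m$, so that $w\mapsto z$ is an isometry. For two unequal budgets take the eigenvector of (4); in this case $z_i=w_j$. In both cases,
$$\sum_i\lambda_i\left[(1-p_i)\|w_i-w_i^*\|^2+p_i\theta^2\|z_i-z_i^*\|^2\right]\le(\rho^2+\epsilon')\sum_i\lambda_i\|w_i-w_i^*\|^2.$$

Let $c\ge1$ be the norm of $w\mapsto z$, and put $v=|w-w^*|$ and $s=|(s_i)_i|$. Then $|q|\le|\tilde u|\le(1+c)v+2s/K$. By (6), step 5 and Minkowski's inequality, the next values satisfy
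$$v'\le\sqrt{\rho^2+\epsilon'}\,v+2s/K,\qquad s'\le6c^2v+8cs/K.$$
Thus each iteration multiplies $v+s/\sqrt K$ by at most $\sqrt{\rho^2+\epsilon'}+10c^2/\sqrt K$. This is at most $\rho+\epsilon$ for small $\epsilon'$ and $K=O(c^4/\epsilon^2)$.

Initially $s=2D$. Lemma 1 and $\|\phi_i(0)\|\le2D$ give $v\le2D/(1-\theta)\le2\sqrt\kappa D$. Finally, $\mathbb E\|\hat x-x^*\|^2\le c^2v^2$, and $c=1$ for equal budgets. ∎

## D Proof of Lemma 3: The List Converse

Write $\rho=\rho(R_1,R_2)$. Fix $\rho_2\in(\rho_1,\rho)$ and $T$, and put $\delta=\rho_1^T$. Consider any sequence of protocols and lists as $n\to\infty$. By fixing their coins, we may assume they are deterministic.

We write $X\approx Y$ if $\|X-Y\|\to0$ in probability, and random $o(1)$ terms are understood in probability. Constants $C$ depend on neither $n$ nor $T$, while $O(\cdot)$ may depend on $T$. The trace $\operatorname{tr}$ is normalized by $1/n$. We use three published facts.

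**(F1) Transport [20].** A matrix $O$ with law $Q$ on $SO(n)$ can be coupled to a Haar matrix $\tilde O$ so that $\mathbb E\|O-\tilde O\|_F^2\le\frac Cn\mathrm{KL}(Q\|\mathrm{Haar})$.

**(F2) Asymptotic freeness [21].** The normalized trace of any fixed nonempty alternating product of $\Phi_1$ and $\Phi_2$ tends to zero in probability.

**(F3) Entropy power [22].** Put $\mathsf N(X)=\frac n{2\pi e}e^{2h(X)/n}$. Then $\mathsf N(X)\le\mathbb E\|X-\mathbb EX\|^2$, and $\mathsf N(X+Y)\ge\mathsf N(X)+\mathsf N(Y)$ for independent $X,Y$.

### D.1 Preparing the protocol

The server's replies are functions of earlier messages. Hence the inputs consistent with a partial transcript $\tau$ form a product set, and $\Phi_1,\Phi_2$ are independent given $\tau$.

Let $M_i=\mathbb E[\Phi_i\mid\tau]$. Since $\tau$ has $O(n)$ bits and $\mathbb E\Phi_i=0$, (F1) gives
$$\mathbb E\|M_i\|_F^2=O(1).\tag{7}$$

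After each of its messages, let worker $i$ append bits as follows. While there are unit vectors $c,c'$ with $\operatorname{Var}(c^\top\Phi_ic'\mid\tau)>n^{-1/4}$, choose such a pair by a public rule and send the sign of $X=c^\top(\Phi_i-M_i)c'$. Each worker may append at most $n^{3/4}$ bits in total, so (7) still holds. The appended bits do not depend on the other worker's current message.

Since $|X|\le2$, we have $\mathbb E[|X|\mid\tau]\ge n^{-1/4}/2$. Each appended bit therefore adds at least $n^{-1/2}/4$ to the expected squared Frobenius norm of the martingale $M_i$. By (7), the expected number of appended bits is $O(\sqrt n)$. The allowance is thus exhausted with probability $o(1)$.

Call a bounded random vector $y$ **fresh** given $\mathcal G$ if $\|\mathbb E[yy^\top\mid\mathcal G]\|_{\rm op}\approx0$. Equivalently, $\langle c,y\rangle\approx0$ for every bounded $\mathcal G$-measurable $c$. The appended bits ensure that after every iteration,
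$$(\Phi_i-M_i)c\ \text{ is fresh given }\tau,\text{ for every bounded $\tau$-measurable }c.\tag{8}$$
This also holds initially, by invariance. Computing a conditional second moment gives the following rule.

**(F4)** If $y$ is fresh given $\mathcal G$, the matrix $N$ is independent of $y$ given $\mathcal G$, and $\mathbb E\|N\|_F^2=O(1)$, then $Ny\approx0$.

We also need a coupling. Let $z$ be a bounded function of $\tau$, and let $Y=\Phi_iz+g$ with independent $g\sim\mathcal N(0,\delta^2I/n)$. Then $I(O_i;\tau,Y)=O(n)$. Apply (F1) conditionally on $(\tau,Y)$, using new randomness. This gives:

**(F5)** There is $\tilde\Phi$, distributed as $\Phi_i$ and independent of $(\tau,Y,\Phi_j)$, with $\mathbb E\|\Phi_i-\tilde\Phi\|_F^2=O(1)$. Moreover, $(\Phi_i,Y,\tilde\Phi)$ is independent of $\Phi_j$ given $\tau$.

### D.2 The effect of one iteration

Define public approximations to (5) by
$$w_i=M_iz_i,\qquad z_i=b+w_j.$$
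Since $\|M_i\|_{\rm op}\le\theta$, the solution is unique and has norm at most $C$. Put
$$\nu_i=(\Phi_i-M_i)z_i,\qquad r_i=\mathbb E[\|\nu_i\|^2\mid\tau]=\theta^2\|z_i\|^2-\|w_i\|^2.$$
By (8), $\|\nu_i\|^2=r_i-2\langle w_i,\nu_i\rangle\approx r_i$.

Primes denote values one iteration later. Let $d_i=(M_i'-M_i)z_i=\mathbb E[\nu_i\mid\tau']$ and $\gamma_i=\|d_i\|^2$. By Jensen's inequality, $d_i$ is fresh given $\tau$.

The two new messages are independent given $\tau$, so (F4) gives $M_i'd_j\approx0$. Thus the vectors $w_i+d_i$ solve the new system up to $o(1)$. That system is a contraction, so
$$w_i'\approx w_i+d_i,\qquad z_i'\approx z_i+d_j,\qquad r_i'\approx r_i-\gamma_i+\theta^2\gamma_j.$$
Define
$$e_i=\frac{r_i+\theta^2r_j}{1-\theta^4}+\frac{\delta^2}{1-\theta^2}.$$
Then
$$e_i-\theta^2e_j=r_i+\delta^2,\qquad e_i'\approx e_i-\gamma_i.\tag{9}$$

**A worker's own message.** Let $Y=\Phi_iz_i+g$. Let $N_i$ and $\tilde N_i$ be the entropy powers of the law of $Y$ given $\tau$ and given $\tau'$, respectively. Then $\delta^2\le N_i\le r_i+\delta^2$. Only worker $i$'s new message is informative about $Y$, and it has at most $nR_i+n^{3/4}$ bits. Therefore
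$$\mathbb E[\ln\tilde N_i\mid\tau]\ge\ln(4^{-R_i}N_i)-o(1).\tag{10}$$

**The other worker's message.** We claim that
$$N_i'\ge\tilde N_i+\theta^2\gamma_j-o(1).\tag{11}$$
Apply (F5) with $\tau$ extended by worker $i$'s new message. Given $\tau$, the vector $d_j$ is independent of $\Phi_i-\tilde\Phi$. Hence (F4) gives $\Phi_id_j\approx\tilde\Phi d_j$.

The matrix $\tilde\Phi$ is independent of $(\tau',Y)$. The vector $\tilde\Phi d_j$ has norm $\theta\sqrt{\gamma_j}$, its component along $d_j$ is $o(1)$, and its remaining direction is uniform. It can therefore be coupled, at mean-square distance $o(1)$, to a vector $g'$ whose law given $(\tau',Y)$ is $\mathcal N(0,\theta^2\gamma_jI/n)$.

Put $U=Y+g'$ and $V=\Phi_iz_i'+g$, so that $\mathbb E\|U-V\|^2\to0$. Now condition on $\tau'$. Since $V$ is a bounded vector plus independent Gaussian noise, its density satisfies $\|\nabla\ln p_V(y)\|\le n(C+\|y\|)/\delta^2$. Consequently,
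$$h(U)\le-\mathbb E\ln p_V(U)\le h(V)+\frac n{\delta^2}\mathbb E\big[(C+\|U\|+\|V\|)\|U-V\|\big]=h(V)+o(n).$$
Applying (F3) to $U$ proves (11).

**The potential.** Let $\Xi_i=N_i+\theta^2e_j$ and $\Xi=\lambda_1\Xi_1+\lambda_2\Xi_2$. By (9), $\delta^2\le\Xi_i\le e_i\le C$. Equations (9) and (11) give
$$\Xi_i'\ge\tilde N_i+\theta^2e_j-o(1).$$
Also,
$$4^{-R_i}N_i+\theta^2e_j\ge4^{-R_i}\Xi_i+(1-4^{-R_i})\theta^2\Xi_j,$$
and the right side is row $i$ of (4) applied to $(\Xi_1,\Xi_2)$.

The function $(t_1,t_2)\mapsto\ln\sum_i\lambda_i(\exp(t_i)+\theta^2e_j)$ is convex and increasing. Jensen's inequality and (10) thus yield
$$\mathbb E\ln\Xi'\ge\mathbb E\ln\Xi+2\ln\rho-o(1).$$

Initially $\Xi\ge\theta^4\mu^2$. After $T$ iterations, the nonnegative variable $\ln(C/\Xi)$ therefore has mean at most $2T\ln(1/\rho)+C'+o(1)$. Define $p_0$ by $3p_0=1-\ln\rho/\ln\rho_2$. For large $T$, Markov's inequality gives
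$$\Pr[\Xi\ge\rho_2^{2T}]\ge2p_0-o(1).\tag{12}$$

### D.3 The unresolved part of the solution

From now on $\tau$ is the final transcript. Let $\xi_i=z_i^*-z_i=w_j^*-w_j$. We prove in three steps that
$$\xi_i\text{ is fresh given }(\tau,\Phi_i).\tag{13}$$

**Step 1.** Suppose $\nu$ is a function of $(\tau,\Phi_i)$ with $\|\nu\|\le C$ and $\mathbb E[\nu\nu^\top\mid\tau]\preceq\zeta I$. We show that
$$\mathbb E\langle\nu,w_j^*\rangle^2\le O(\zeta^{1/4})+o(1).\tag{14}$$

Fix $\tau$, and let $\mathbb E_i$ average over $\Phi_i$ given $\tau$. Regard the following as functions of $O_j$:
$$W=aI-H_j,\qquad G=(H_1+H_2)^{-1},\qquad x=Gb,\qquad X=\langle\nu,Wx\rangle=\langle\nu,w_j^*\rangle.$$
For a constant skew matrix $S$, the vector field $O_j\mapsto SO_j$ is divergence-free for Haar measure. Differentiating along it gives $\partial_SW=SW-WS$ and $\partial_Sx=G(SW-WS)x$.

Let $\mathbf e_l$ be the standard basis and $S_l=\mathbf e_l\nu^\top-\nu\mathbf e_l^\top$. Direct expansion gives
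$$\sum_l\partial_{S_l}x_l=nX\operatorname{tr}G-n\langle\nu,x\rangle\operatorname{tr}(GW)-\langle G\nu,Wx\rangle+\langle GW\nu,x\rangle.$$

Consider the smooth vector field $O_j\mapsto S(O_j)O_j$, where
$$S(O_j)=\mathbb E_i\big[X(x\nu^\top-\nu x^\top)\big]=\mathbb E_i\sum_lXx_lS_l.$$
Since $|\sum_lx_l\partial_{S_l}X|\le C$, its divergence differs by at most $C$ from $n\Psi$, where
$$\Psi=\mathbb E_i\big[X^2\operatorname{tr}G-X\langle\nu,x\rangle\operatorname{tr}(GW)\big].$$

Cauchy–Schwarz gives $\|S(O_j)\|_{\rm op}\le C\sqrt\zeta$. Hence $\Psi$ changes at speed at most $C\sqrt\zeta$ along the flow of this field. The Jacobian $\mathcal J_t$ of the time-$t$ flow therefore satisfies
$$\ln\mathcal J_t\ge nt\Psi-Cnt^2\sqrt\zeta-Ct.$$
The flow is a diffeomorphism, so $\mathcal J_t$ has Haar mean one. By the Donsker–Varadhan inequality, $\mathbb E[\ln\mathcal J_t\mid\tau]$ is at most the relative entropy of $O_j$ given $\tau$, which has mean $O(n)$.

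Taking $t=\zeta^{-1/4}$ gives $\mathbb E\Psi\le O(\zeta^{1/4})+o(1)$. Next, $\operatorname{tr}G\ge1/(2L)$. Iterating (5), which holds for every $b$, gives the norm-convergent series
$$WG=\Phi_j+\Phi_j\Phi_i+\Phi_j\Phi_i\Phi_j+\cdots.$$
Thus $\operatorname{tr}(GW)\approx0$ by (F2), and (14) follows.

**Step 2.** Let $y_i=(\Phi_i-M_i)z_i^*$. For bounded $\tau$-measurable $c$, put $\nu=(\Phi_i-M_i)c$. By (8) and (14), after discarding transcripts of total probability $o(1)$,
$$\langle c,y_i\rangle=\langle\nu,b\rangle+\langle\nu,w_j^*\rangle\approx0.$$
So $y_i$ is fresh given $\tau$. Since $\xi_j=y_i+M_i\xi_i$, we have
$$\xi_j=(I-M_iM_j)^{-1}(y_i+M_iy_j),$$
which is also fresh given $\tau$.

**Step 3.** Let $\nu$ be any unit vector determined by $(\tau,\Phi_i)$, and fix $\zeta>0$. Let $\Pi$ project onto the eigenvectors of $\mathbb E[\nu\nu^\top\mid\tau]$ with eigenvalue above $\zeta$. Its rank is at most $1/\zeta$, so $\Pi\xi_i\approx0$ by Step 2.

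The vector $\nu'=(I-\Pi)\nu$ satisfies the hypothesis of Step 1, and $\mathbb E\langle\nu',w_j\rangle^2\le C\zeta$. Hence $\limsup_n\mathbb E\langle\nu,\xi_i\rangle^2=O(\zeta^{1/4})$. Letting $\zeta\to0$ proves (13).

### D.4 Ruling out lists

We have $\xi_j=\nu_i+\Phi_i\xi_i$, and (13) gives $\langle\Phi_i\nu_i,\xi_i\rangle\approx0$. Thus $\|\xi_j\|^2\approx r_i+\theta^2\|\xi_i\|^2$ for both $i$. Solving these two relations,
$$\|\xi_j\|^2\approx e_i-\frac{\delta^2}{1-\theta^2}.$$
By (9), $\min_ie_i\ge\theta^2\max_ie_i\ge\theta^2\Xi$. For large $T$, (12) now gives
$$\Pr\left[\min_i\|\xi_i\|\ge\theta\rho_2^T/2\right]\ge2p_0-o(1).\tag{15}$$

Consider worker $j$'s list, and apply (F5) with $Y=\Phi_iz_i+g$. By (13) and (F4), $\tilde\Phi\xi_i\approx\Phi_i\xi_i=w_i^*-Y+g$. Also $\|g\|\approx\delta$.

For each $x\in\mathcal L_j$, define
$$\xi(x)=b+(aI-H_j)x-z_i,\qquad y(x)=(aI+H_j)x-b-Y.$$
These vectors are independent of $\tilde\Phi$. Suppose the event in (15) holds and $\|x-x^*\|\le\delta$. For large $T$, outside a single event of probability $o(1)$, (5) then implies
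$$\|\xi(x)\|\ge\theta\rho_2^T/4,\qquad\|\tilde\Phi\xi(x)-y(x)\|\le C\delta.\tag{16}$$

For a fixed unit vector $v$, we have $\tilde\Phi v/\theta=tv+\sqrt{1-t^2}\,v'$. Here $t$ has density proportional to $(1-t^2)^{n/4-1}$, and $v'$ is independent and uniform on the unit sphere of $v^\perp$. Splitting according to whether $1-t^2\le\beta$ shows that any ball of radius $\beta$ has probability at most $(C\beta)^{n/4}$.

The probability that some $x\in\mathcal L_j$ satisfies (16) is therefore at most
$$e^{\ell n}\big(C(\rho_1/\rho_2)^T\big)^{n/4},$$
which is $o(1)$ once $T$ is large. Applying this to both lists and using (15) proves the lemma. ∎

## E Proof of Thm. 3: The Converse in Fixed Dimension

By scaling, take $D=1$. We may take $n$ even, by setting aside one coordinate and using the continuity of $\rho$ in the budgets.

Choose $\mu<\mu'<L'<L$ so that the rate defined by (4) for $(\mu',L')$ exceeds some $\rho_1>\rho_0$. All random quadratics below use the parameters $(\mu',L')$.

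### E.1 The nested instances

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi(y)=\chi_0(\ln\|y\|/\ln K_0)$, where $K_0\ge3$ is chosen below. With an absolute constant $C$,
$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\,\|\nabla^2\chi(y)\|_{\rm op}\le C/\ln K_0.\tag{17}$$

Let $\Lambda=((4K_0+1)(2L+3))^n$, and take $p_0$ from Lemma 3 for lists of size $\Lambda^4$. Fix $T_0$ large enough for that lemma, and such that $\delta=\rho_1^{T_0}$ satisfies
$$K_0\delta\le1/2,\qquad p_0\delta^2/2\ge\rho_0^{2T_0}.$$

**Sites.** Fix maximal $\delta$-separated sets $\mathcal C\subset\{\|x\|\le1/2\}$ and $\mathcal Y\subset\mathbb R^n$. A *site* is a pair $s=(c,y)\in\mathcal C\times\mathcal Y$. Write $y^{(1)}=y$ and $y^{(2)}=-y$. A site is *admissible* for $F_i$ if
$$\|y^{(i)}-\nabla F_i(c)\|\le(L+1)\delta.$$
Two admissible sites are *neighbors* if their centers $c$ are within $2K_0\delta$. By a volume bound, each has at most $\Lambda$ neighbors, including itself.

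Let $x^\circ$ minimize $F_1+F_2$. The *true site* $s^*=(c^*,y^*)$ is obtained by rounding $(x^\circ,\nabla F_1(x^\circ))$ to $\mathcal C\times\mathcal Y$. It is admissible for both workers.

**Inputs.** A depth-$0$ input for worker $i$ is a quadratic $F_i$. A depth-$k$ input consists of $F_i$ and a *table*. The table assigns to each admissible site a priority in $[0,1]$ and a depth-$(k-1)$ input, whose function we denote by $f_{i,s}$.

A site is *active* if its priority exceeds those of its other neighbors. The input defines the function
$$f_i(x)=F_i(x)+\sum_{s\text{ active}}\chi\Big(\frac{x-c}\delta\Big)\Big[F_i(c)+\langle y^{(i)},x-c\rangle+\delta^2f_{i,s}\Big(\frac{x-c}\delta\Big)-F_i(x)\Big].$$
The summands have disjoint supports, and $f_i=F_i$ outside the unit ball.

We check by induction that $\mu I\preceq\nabla^2f_i\preceq LI$. Let $r=\|x-c\|$ for an active site. For $r\le\delta$, the Hessian is that of $f_{i,s}$. For $r\ge\delta$, the bracket is a quadratic of magnitude at most $Cr^2$ and gradient norm at most $Cr$, where $C$ depends only on $L$. By (17), $\nabla^2f_i$ is then within $C/\ln K_0$ of a convex combination of two matrices with spectrum in $[\mu',L']$. It suffices to choose $K_0$ large in terms of $\mu,\mu',L',L$.

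The gradients of $f_i$ and $f_1+f_2$ do not vanish outside the unit ball, so their minimizers lie in it. In particular, $f_i\in\mathcal F_{\mu,L,1}$.

If $s^*$ is active for both workers, the slopes $y^{(1)}$ and $y^{(2)}$ cancel near $c^*$. Therefore
$$\arg\min(f_1+f_2)=c^*+\delta\arg\min(f_{1,s^*}+f_{2,s^*}).\tag{18}$$

**Distributions.** Under the *null law*, the workers' inputs are independent. The quadratics are as in Definition 2, the priorities are independent and uniform, and the smaller inputs are independent and null. Given $F_i$, each admissible site is active with probability at least $1/\Lambda$.

The *planted law* $\mathcal D_0$ is the null law. To sample $\mathcal D_k$, first draw $F_1,F_2$. Draw each worker's priorities conditioned on $s^*$ being active. Draw the pair of inputs at $s^*$ from $\mathcal D_{k-1}$, and all other smaller inputs from the null law.

### E.2 Induction over scales

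Put $\epsilon=p_0/5$. We prove the following for all $n$ above a threshold that does not depend on $k$.

**Claim.** *For $i=1,2$, let $A_i\in[0,1]$ be a function of worker $i$'s depth-$k$ input, with null mean at least $1-\epsilon$. Then every protocol with $kT_0$ iterations satisfies*
$$\mathbb E_{\mathcal D_k}\big[A_1A_2\|\hat x-x^*\|^2\big]\ge(p_0\delta^2/2)^{k+1}.$$

At each $k$ it suffices to treat deterministic protocols, by averaging over the coins. For $k=0$, apply Lemma 3 to the list $\{\hat x\}$. The expectation is then at least $(p_0-2\epsilon)\delta^2$.

Let $k\ge1$. Let $\tau$ range over the transcripts of the first $T_0$ iterations; there are at most $2^B$ of them, where $B=nT_0(R_1+R_2)$. Define
$$\psi_i=A_i\cdot\mathbf 1\{\text{input $i$ is consistent with }\tau\},\qquad\bar\psi_i=\mathbb E_{\rm null}[\psi_i\mid F_i].$$
Let $P_i$ be the null law of worker $i$'s table given $F_i$, and let $Q_i=(\psi_i/\bar\psi_i)P_i$. If $\bar\psi_i\ge2^{-B}e^{-n}$, then $\mathrm{KL}(Q_i\|P_i)\le B+n$.

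**Few sites are affected by the transcript.** We use Shearer's inequality for relative entropy [23]. For a product reference law, and a family of coordinate sets that covers each coordinate at most $\Lambda$ times, the marginal relative entropies sum to at most $\Lambda$ times the total. We apply it to the neighborhoods of the sites.

List a site if the marginal of $Q_i$ on its neighborhood has relative entropy above $\epsilon^2/(2\Lambda^2)$. Leave the list empty if $\bar\psi_i<2^{-B}e^{-n}$. The list depends only on $(F_i,\tau)$. For large $n$, its size is at most
$$2\Lambda^3(B+n)/\epsilon^2\le\Lambda^4.$$

Call $(F_1,F_2,\tau)$ *good* if both $\bar\psi_i\ge2^{-B}e^{-n}$ and $s^*$ is on neither list. Under the null law, the tables are private randomness for a protocol on $(F_1,F_2)$. Lemma 3 therefore applies to the centers of the listed sites. Since $\|c^*-x^\circ\|\le\delta$, we obtain
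$$\mathbb E_{F_1,F_2}\sum_\tau\bar\psi_1\bar\psi_2\mathbf 1_{\rm good}\ge p_0-2\epsilon-2e^{-n}\ge p_0/2.\tag{19}$$

**The remaining problem.** For a depth-$(k-1)$ input $\Theta$, set
$$\alpha_i(\Theta)=\frac{\mathbb E_{P_i}[\psi_i\mid s^*\text{ is active and holds }\Theta]}{\bar\psi_i}.$$
For a good triple, Pinsker's inequality shows that $Q_i$ and $P_i$ are within $\epsilon/\Lambda$ in $L^1$ on the neighborhood of $s^*$. Under $P_i$, the event that $s^*$ is active has probability at least $1/\Lambda$ and is independent of the input held there. Hence $\mathbb E_{\rm null}|\alpha_i-1|\le\epsilon$. It follows that $A_i'=\min\{\alpha_i,1\}$ has null mean at least $1-\epsilon$.

Each fixed triple defines a randomized protocol with $(k-1)T_0$ iterations. On input $\Theta_i$, worker $i$ privately samples a table from $Q_i$, conditioned on $s^*$ being active and holding $\Theta_i$. (Its behavior is arbitrary when $\alpha_i(\Theta_i)=0$.) The workers continue the original protocol from $\tau$, and the server outputs $(\hat x-c^*)/\delta$.

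Let $\mathrm{err}$ be the error of this protocol. Under $\mathcal D_k$, the two tables are independent given $F_1,F_2$ and the pair at $s^*$. Together with (18), this gives
$$\mathbb E_{\mathcal D_k}\big[A_1A_2\|\hat x-x^*\|^2\big]=\delta^2\,\mathbb E_{F_1,F_2}\sum_\tau\bar\psi_1\bar\psi_2\;\mathbb E_{\mathcal D_{k-1}}\big[\alpha_1\alpha_2\,\mathrm{err}^2\big].$$
For good triples, the induction hypothesis applied to $A_1',A_2'$ bounds the inner expectation below by $(p_0\delta^2/2)^k$. Now (19) proves the Claim.

Finally, take $A_1=A_2=1$ and $k=\lceil T/T_0\rceil$. The mean-square error under $\mathcal D_k$ is at least
$$\rho_0^{2T_0(k+1)}\ge\rho_0^{4T_0}\rho_0^{2T}.$$
Some pair $f_1,f_2$ has at least this error, which proves the theorem with $c=\rho_0^{4T_0}$. ∎
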